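# Peaking Exponents and an Acceleration Threshold for Noise-Matched Inertial Navigation Observers With Intermittent Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the two variable-gain navigation observers of Wang and Tayebi (2020), which are exponentially stable when their Riccati weights are bounded. The noise-matched weights used to implement them grow with the estimate and are not bounded a priori. We determine how far the stability result extends to this tuning, for isotropic noise parameters, a regularization $\epsilon I$ and exact measurements. On bounded motions, the translational error converges from every initial value, provided, in the known gravity case, that the attitude error is integrable. However, the worst peak produced by a large initial error of size $r$ has exact order $r^2$ with known gravity and $r^3$ with gravity estimation. In straight flight with constant nonzero acceleration, the observer with gravity estimation is locally asymptotically stable if the acceleration lies inside an explicit ball, and unstable if it lies outside. As $\epsilon\to0$, the threshold for a vertical climb tends to one fifth of gravity, independently of the noise levels and the sampling times.

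**Keywords:** inertial navigation, Riccati observers, intermittent measurements, peaking, instability

## 1 Introduction

We are concerned with estimating the pose and linear velocity of a vehicle from continuous inertial measurements and intermittent landmark positions. Wang and Tayebi (2020) solve this problem by cascading a hybrid attitude observer with a translational observer. Their variable-gain designs, with and without gravity estimation, are exponentially stable for arbitrary initial position and velocity errors. The theorems assume a bounded process weight $V_t$. In the simulations and experiments, $V_t$ is matched to the sensor noise, which makes it quadratic in the estimate. The translational error equation is then nonlinear, and boundedness of $V_t$ depends on the solution and on the motion.

Bounded weights, or bounded Gramians, are standard in the stability theory of Kalman filters (Deyst and Price, 1968; Bishop and Del Moral, 2017). Bounded weights are also assumed in the bearing-based observer of Wang et al. (2021), and cascades of this kind remain in use (Boughellaba et al., 2026). Rawlings et al. (2026) relax a different hypothesis, stabilizability, for the linear filter. The closest result on estimate-dependent weights is due to Barrau and Bonnabel (2017). They prove local stability of the invariant extended Kalman filter when the Deyst–Price bounds hold along the true trajectory. That result covers neither large errors nor motions along which the noise Gramian is unbounded.

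In this paper, we treat both situations for the noise-matched observers, with isotropic noise parameters and a regularization $\epsilon I$.

- On bounded motions, we prove global convergence of the translational error, assuming an integrable attitude error when gravity is known. We bound the peak by a quadratic (known gravity) or a cubic (estimated gravity) in the initial error.
- We construct examples attaining both exponents. The vehicle hovers, and the attitude estimate and measurements are exact.
- We show that bounded inertial measurements do not ensure even local stability. For the observer with gravity estimation in straight, uniformly accelerated flight, we find the stability boundary and the growth exponent of the linearized error beyond it.

To our knowledge, these results are new. The peaking differs from high-gain peaking (Sussmann and Kokotović, 1991), because all design parameters are fixed and the amplification grows with the error itself.

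Section 2 recalls the observers, Section 3 states the results, and Section 4 evaluates the threshold numerically. The proofs are in the appendices.

## 2 Preliminary Material

### 2.1 Notations

For $u,w\in\mathbb R^3$, let $u^\times w=u\times w$. For $z=(z_1,\dots,z_n)\in\mathbb R^{3n}$, the matrix $z^\times\in\mathbb R^{3n\times3}$ stacks the $z_i^\times$, and $\theta\times z$ is taken blockwise. Define $Az=(z_2,\dots,z_n,0)$, $Cz=z_1$ and $\Phi(t)=\exp(At)$. Signals are right-continuous, so a value at a sampling instant is the value after the update. The letter $c$ denotes positive constants that may change from line to line.

### 2.2 Kinematics and Measurements

The attitude $R\in SO(3)$, position $p$ and velocity $v$ satisfy
$$\dot R=R\omega^\times,\qquad \dot p=v,\qquad \dot v=g+Ra,$$
where $\omega$ and $a$ are measured continuously. For known, non-collinear landmarks $p_i$, the vectors $y_i=R^\top(p_i-p)$ are measured at times $t_1,t_2,\dots$. All measurements are exact. Put $t_0=0$ and $p_c=\sum k_ip_i$, where $k_i>0$ and $\sum k_i=1$.

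**Assumption 1.** There are constants $0<T_m\le T_M$ such that $0<t_1\le T_M$ and $T_m\le t_{j+1}-t_j\le T_M$ for $j\ge1$.

### 2.3 The Noise-Matched Observers

Between measurements, the observer with gravity estimation of Wang and Tayebi (2020, Section 3.2) follows
$$\dot{\hat R}=\hat R(\omega+\hat R^\top\eta)^\times,\qquad \dot\eta=0,$$
$$\dot{\hat p}=\eta\times(\hat p-p_c)+\hat v,\qquad \dot{\hat v}=\eta\times\hat v+\hat g+\hat Ra,\qquad \dot{\hat g}=\eta\times\hat g .$$
We refer to this case as $n=3$. In the known gravity case, $n=2$, one sets $\hat g\equiv g$ and deletes the third block of the stacked vectors and matrices below.

At a sampling instant, let $\tilde y_i=p_i-\hat p-\hat Ry_i$. The variable $\eta$ is reset to $\frac{k_R}2\sum k_i(p_i-p_c)\times\tilde y_i$, and $(\hat p,\hat v,\hat g)$ is incremented by $(I_n\otimes\hat R)K\hat R^\top\sum k_i\tilde y_i$. Here $K$ is the continuous-discrete Kalman gain of the pair $(A-I_n\otimes\omega^\times,C)$ with weights $V_t$ and $Q_t$.

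For isotropic noise, as in the simulations and experiments of that paper, the recommended weights are
$$V_t=\sigma^2\hat X^\times(\hat X^\times)^\top+V_0,\qquad Q_t=qI_3,$$
$$\hat X=(\hat R^\top(\hat p-p_c),\hat R^\top\hat v,\hat R^\top\hat g),\qquad V_0=\operatorname{diag}(\epsilon,\epsilon+\sigma_a^2,\epsilon)\otimes I_3 .$$
The positive numbers $\sigma^2$, $\sigma_a^2$ and $q$ represent the gyro, accelerometer and landmark noise. The positive definite regularization suggested there is taken to be $\epsilon I$, with $\epsilon>0$.

Let $\tilde R=R\hat R^\top$ and
$$z=(p-p_c,v,g),\qquad \hat z=(I_n\otimes R)\hat X,\qquad x=\hat z-z .$$
Up to sign, $x$ is the geometric translational error of Wang and Tayebi. It is the ordinary estimation error when $\tilde R=I_3$. Let $P$ be the Riccati matrix conjugated by $I_n\otimes R$, with $P(0)>0$. Between measurements,
$$\dot x=Ax+\delta,\qquad \dot P=AP+PA^\top+V,\qquad V=\sigma^2\hat z^\times(\hat z^\times)^\top+V_0. \tag{1}$$
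At $t_j$, with $S_j=CPC^\top+qI_3$ and $\mu_j=S_j^{-1}Cx$ evaluated before the update,
$$x^+=x-PC^\top\mu_j,\qquad P^+=P-PC^\top S_j^{-1}CP. \tag{2}$$
Here $\delta=(0,(\tilde R-I_3)g)$ for $n=2$, and $\delta=0$ for $n=3$.

The pair $(\tilde R,\eta)$ evolves independently of $x$ and has the equilibrium $(I_3,0)$. Under the conditions of Wang and Tayebi (2020) on $k_R$, $\tilde R(0)$ and $\eta(0)$, it converges there exponentially, so $\delta$ decays exponentially. All our results concern system (1)–(2).

## 3 Stability Limits of the Observers

### 3.1 Bounded Motions

We begin with a guarantee that assumes no bound on $V_t$.

**Theorem 1.** *Let Assumption 1 hold and $n\in\{2,3\}$. Suppose that $z$ is bounded and that $r:=\|x(0)\|+\int_0^\infty\|\delta\|\,dt$ is finite. Then $x(t)\to0$ and*
$$\sup_{t\ge0}\|x(t)\|\le c\,r(1+r)^{n-1}, \tag{3}$$
*where $c$ depends only on $\sup\|z\|$, $T_m$, $T_M$, $\sigma$, $V_0$, $q$ and $P(0)$. If $\delta$ decays exponentially, so does $x$, with constants that may depend on $r$.*

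**Proof.** See Appendix A.

Neither exponent in (3) can be lowered.

**Theorem 2.** *Fix any sampling sequence satisfying Assumption 1 and any positive $\sigma,\sigma_a,\epsilon,q$. Let $P(0)$ be a positive multiple of the identity. Suppose that the vehicle hovers at $p=p_c+\bar p$, and that $\tilde R(0)=I_3$ and $\eta(0)=0$.*

*(i) Known gravity. If $\bar p\ne0$, then for almost every $\zeta\in\mathbb R^6$, the solutions with $\hat z(0)=r\zeta$ satisfy*
$$\lim_{r\to\infty}\|x(t_2)\|/\|x(0)\|^2>0 .$$

*(ii) Gravity estimation. If $\bar p\times g\ne0$, there are initial estimates $\hat z(0)=r\zeta^{(r)}$, with $\zeta^{(r)}$ converging to a nonzero vector, for which*
$$\lim_{r\to\infty}\|x(t_3)\|/\|x(0)\|^3>0 .$$

**Proof.** See Appendix B.

**Remark 1.** In this setting, the worst peak over $\|x(0)\|\le r$ has exact order $r^n$ as $r\to\infty$. The global estimate $\|x(t)\|\le ce^{-\lambda t}\|x(0)\|$, valid for weights with a fixed bound, therefore fails for the noise-matched weights. The squaring in (i) occurs along almost every ray. The cubing in (ii) is proved only for specially chosen initial errors.

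### 3.2 Uniformly Accelerated Motions

Now let $n=3$, and let the vehicle fly along a straight line with constant acceleration:
$$\dot v=\alpha\ne0,\qquad v(0)\times\alpha=0. \tag{4}$$
The initial position and the attitude are arbitrary. In particular, the gyro may read zero and the accelerometer a constant. Define $u=\alpha/\|\alpha\|$, $g_\perp=\|u\times g\|$ and
$$m=\frac74+\frac{2\,\alpha^\top g}{\|\alpha\|^2},\qquad b=\frac{4(g_\perp^2+\epsilon/\sigma^2)}{\|\alpha\|^2},$$
$$a_0=\sqrt{m^2+b},\qquad a_1=\sqrt{16+2a_0-2m},$$
$$\gamma=\tfrac32+\max\{\operatorname{Re}\lambda:\ \lambda^2+a_1\lambda+a_0=0\}. \tag{5}$$
Let $\Psi_0(t,0)$ be the error transition matrix of (1)–(2) when $V$ is evaluated at $\hat z=z$. It describes the linearization at $x=0$.

**Theorem 3.** *Consider (1)–(2) with $n=3$ and any $P(0)>0$, under Assumption 1 and (4). Then $\gamma$ has the sign of*
$$\Big\|\alpha-\frac25g\Big\|^2-\frac9{25}\|g\|^2-\frac{\epsilon}{5\sigma^2}. \tag{6}$$

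*(i) If (6) is negative, then for every $\gamma'\in(\gamma,0)$ there is $c$ such that all sufficiently small initial errors satisfy*
$$\|x(t)\|\le c(1+t)^{\gamma'}\|x(0)\|,\qquad t\ge0 .$$

*(ii) If (6) is positive, then $x=0$ is Lyapunov unstable. More precisely, there are $\varrho>0$ and a proper subspace $E\subset\mathbb R^9$ with the following property. For each $x_0\notin E$ and all sufficiently small $r>0$, the solution with $x(0)=rx_0$ leaves the ball $\|x\|\le\varrho$, and*
$$\limsup_{t\to\infty}\frac{\log\|\Psi_0(t,0)x_0\|}{\log t}=\gamma .$$

**Proof.** See Appendix C.

**Remark 2.** The boundary (6) does not depend on the sampling times, $q$, $\sigma_a$ or $P(0)$, so a faster camera does not move it. Evaluating the weights at the true state does not remove the instability either, since the error then follows $\Psi_0$. For the nonlinear observer, we prove escape from a fixed ball and do not claim that the error is unbounded. Stability on the boundary sphere is left open.

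## 4 Numerical Illustration

The table gives the critical value of $\|\alpha\|$ in m/s², computed from (6). We use $\|g\|=9.81$ and the value $\sigma^2=10^{-4}$ from the simulations of Wang and Tayebi (2020).

| $\epsilon$ | Vertical climb | Level flight | Vertical descent |
|---|---|---|---|
| $\to0$ | 1.96 | 4.39 | 9.81 |
| $10^{-4}$ | 1.98 | 4.41 | 9.83 |
| $10^{-2}$ | 3.47 | 6.26 | 11.32 |

The first row equals $\|g\|/5$, $\|g\|/\sqrt5$ and $\|g\|$, for every $\sigma$. For a climb with $\alpha=-g$, formula (5) gives $\gamma\to(7-\sqrt{17})/2\approx1.44$ as $\epsilon\to0$.

These are asymptotic properties of a model in which the landmarks remain measurable at any range. They are compatible with good performance on short flights with moderate initial errors.

## 5 Conclusion

With isotropic noise-matched weights, the variable-gain observers retain global translational convergence on bounded motions, given an integrable attitude error in the known gravity case. They can square or cube the initial error on the way, and no higher power occurs. With gravity estimation, sustained straight-line acceleration outside an explicit ball destroys local stability. The boundedness hypothesis of Wang and Tayebi (2020) therefore cannot be dropped, even for their recommended tuning. Saturating $\hat X$ inside $V_t$ restores the hypothesis, and with it their theorems.

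## Appendix A. Proof of Theorem 1

Let $W=x^\top P^{-1}x$ and $d_j=\mu_j^\top S_j\mu_j$. The first lemma is the usual energy balance of the Kalman filter.

**Lemma 1.** *There is $p_m>0$ such that, for every weight $V(t)\ge V_0$,*
$$P(t)\ge p_mI,\qquad W(t)+\sum_{t_j\le t}d_j\le cr^2 .$$

**Proof.** Before the first update, $P\ge\Phi(t)P(0)\Phi(t)^\top$. Before each later update, $P\ge\int_0^{T_m}\Phi(s)V_0\Phi(s)^\top ds$. The identity $(P^+)^{-1}=P^{-1}+C^\top C/q$ gives a uniform lower bound after each update. The inequality $P(t)\ge\Phi(t-t_j)P(t_j)\Phi(t-t_j)^\top$ extends it to the following interval.

At an update, $W^+=W-d_j$. Between updates,
$$\dot W\le-\epsilon\|P^{-1}x\|^2+2\sqrt{W/p_m}\,\|\delta\|. \tag{A.1}$$
Integration gives first $\sqrt W\le cr$ and then the bound on the sum. ∎

For a vector $x$ and a matrix $P$ attached to time $t$, define their position extrapolations
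$$x[s]=C\Phi(s-t)x,\qquad P[s,s']=C\Phi(s-t)P\Phi(s'-t)^\top C^\top .$$
The polynomial $x[\cdot]$ has degree less than $n$ and determines $x$. Since the blocks of $C\Phi$ are multiples of $I_3$, (1) and (2) give
$$\frac d{dt}x[s]=\delta[s],\qquad \frac d{dt}P[s,s']=V_0[s,s']+\sigma^2\hat z[s]^\times(\hat z[s']^\times)^\top, \tag{A.2}$$
$$x^+[s]=x[s]-P[s,t_j]\mu_j .$$
Thus the growth of $P[s,s]$ involves the estimate only through its value at the same $s$. At the update at $t_j$,
$$\|x^+[t_j]\|^2=q^2\|\mu_j\|^2\le qd_j,\qquad P^+[t_j,t_j]\le qI_3,$$
$$\|x^+[s]-x[s]\|^2\le\|P[s,s]\|\,d_j,\qquad P^+\le P, \tag{A.3}$$
where the third inequality follows from the Cauchy–Schwarz inequality. We now use the summability of the $d_j$, in the spirit of the key technical lemma of Goodwin and Sin (1984).

Fix $j\ge n$ and put
$$b_j=\sum_{i=j-n+1}^j\sqrt{d_i}+\int_{t_{j-n+1}}^{t_{j+1}}\|\delta\|\,dt .$$
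By Lemma 1, $b_j\le cr$ and $b_j\to0$. Fix $i\in\{j-n+1,\dots,j\}$. For $0\le k\le j-i$, let $Y_k$ be the supremum of $\|x[t_i]\|$ over $t\in[t_i,t_{i+k+1})$.

By (A.2) and (A.3), $Y_0\le cb_j$. Since $z$ is bounded, they also give $\|P[t_i,t_i]\|\le c(1+Y_{k-1})^2$ just before $t_{i+k}$, for $k\ge1$. Hence
$$Y_k\le Y_{k-1}+cb_j(1+Y_{k-1}),$$
and so $Y_k\le cb_j(1+b_j)^k$. Interpolation at the $n$ nodes $t_{j-n+1},\dots,t_j$ is uniformly well conditioned by Assumption 1. Therefore
$$\|x(t)\|\le cb_j(1+b_j)^{n-1},\qquad t\in[t_j,t_{j+1}).$$
For $t<t_n$, use the same recursion for $\sup_{[0,t_{k+1})}\|x\|$ with $k\le n-1$, replacing $P[t_i,t_i]$ by $P$ and $b_j$ by $cr$. This proves (3) and $x\to0$.

Finally, $V$ is now bounded. The bounds on the blocks $P[t_i,t_i]$ and interpolation give $P\le p_MI$ for some $p_M$. The first term on the right of (A.1) is then at most $-\epsilon W/p_M$, which yields the exponential decay. ∎

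## Appendix B. Proof of Theorem 2

Here $\delta=0$, so $x[\cdot]$ is constant between updates. In this appendix, $x_j$ and $P_j$ denote the polynomial and the kernel at time $t_j$. Averaging (A.2) over $[t_{j-1},t_j]$, the kernel before the $j$-th update is
$$P^0_j+\kappa_jZ_j^\times(Z_j^\times)^\top,\qquad P_j^0=P_{j-1}+\Gamma_j,\qquad \kappa_j=\sigma^2(t_j-t_{j-1}).$$
The polynomial $Z_j$ is the time average of $\hat z[\cdot]$, and
$$\Gamma_j[s,s']=\int_{t_{j-1}}^{t_j}V_0[s,s']\,dt+\kappa_j\operatorname{Cov}_t\Big(\frac{(s-t)^2}2,\frac{(s'-t)^2}2\Big)g^\times(g^\times)^\top .$$
The covariance is over $t$ uniform on the interval. That term is absent for $n=2$.

We take all blocks of $\hat z(0)$ in a plane through the origin. Its unit normal $\nu$ is to satisfy $d:=\nu^\top\bar p\ne0$, and also $\nu^\top g=0$ when $n=3$. Identify the plane with $\mathbb C$, so that $\nu^\times$ acts as multiplication by $i$. Write vectors as pairs (planar part, normal part), and use a dot for the real inner product.

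The kernel $\Gamma_j$ does not couple the two parts. The polynomial $Z_j-x_{j-1}$ is independent of $r$ and has normal part $d$. Introduce the scaling
$$\Lambda=\operatorname{diag}(1,1,r),\qquad \bar x=\Lambda^{-1}x/r,\qquad \bar P=\Lambda^{-1}P\Lambda^{-1},\qquad Z_j=(r\zeta_j,\varsigma_j).$$

**Lemma 2.** *Suppose that $\bar P_j^0$, $\zeta_j$ and the number $\varsigma_j[t_j]$ converge as $r\to\infty$. Let $y$, $h$ and $S$ be the limits of $\zeta_j[t_j]$, $\varsigma_j[t_j]$ and $\bar P_j^0[t_j,t_j]+q\Lambda^{-2}$, and assume $y\ne0$. Then*
$$\bar x_j=\bar x_{j-1}-\bar P_j^0[\cdot,t_j]\bar\mu-(i\beta\zeta_j-\varsigma_j\phi,\ \phi\cdot\zeta_j), \tag{B.1}$$
*where $\beta\in\mathbb R$ converges, $\bar\mu\to(m_1y,m_2)$ and $\phi\to\varphi y$. The limits form the unique real solution of*
$$S(m_1y,m_2)+\varphi(-hy,|y|^2)+(i\beta y,0)=(y,0),\qquad \varphi=\kappa_j(m_2-hm_1). \tag{B.2}$$
*They satisfy $0<m_1\le1/q$ and $\varphi^2\le\kappa_j/q$. If the normal part of $S(y,h)$ is nonzero, then $\varphi\ne0$. If the whole polynomial $\varsigma_j$ converges, so does $\bar P_j$.*

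**Proof.** Put $\iota=(i\zeta_j,0)$ and $G\phi=(-\varsigma_j\phi,\phi\cdot\zeta_j)$ for planar $\phi$. Then
$$\Lambda^{-1}(\theta\times Z_j)=r(\nu^\top\theta)\,\iota+G(\nu\times\theta).$$
The scaled kernel before the update is therefore $P'+\kappa_jr^2\iota\iota^\top$, where $P'=\bar P_j^0+\kappa_jGG^\top$.

The matrix $N=P'[t_j,t_j]+q\Lambda^{-2}$ has a positive definite limit. Indeed, a null vector of the limit has no planar part because $q>0$, and then no normal part because $y\ne0$.

Let $\iota_0=\iota[t_j]$ and $\Delta=(\kappa_jr^2)^{-1}+\iota_0^\top N^{-1}\iota_0$. As for a diffuse prior (de Jong, 1991), the Sherman–Morrison formula gives (B.1) with
$$\beta=\frac{\iota_0^\top N^{-1}\bar x_{j-1}[t_j]}\Delta,\qquad \bar\mu=N^{-1}(\bar x_{j-1}[t_j]-\beta\iota_0),\qquad \phi=\kappa_jG[t_j]^\top\bar\mu .$$
With $\tilde\iota=\iota-P'[\cdot,t_j]N^{-1}\iota_0$, it also gives
$$\bar P_j=P'-P'[\cdot,t_j]N^{-1}P'[t_j,\cdot]+\tilde\iota\tilde\iota^\top/\Delta. \tag{B.3}$$
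Since $\bar x_{j-1}[t_j]\to(y,0)$ and $\iota_0^\top\bar\mu=\beta/(\kappa_jr^2)\to0$, the convergence statements and (B.2) follow. Uniqueness follows from the positive definiteness of the limit of $N$.

The limit of $\bar\mu$ is nonzero by (B.2). Taking its inner product with (B.2) gives, in the limit,
$$m_1|y|^2=\bar\mu^\top N\bar\mu\ge(qm_1^2+\varphi^2/\kappa_j)|y|^2,$$
which proves the bounds. If $\varphi=0$, then $m_2=hm_1$, and (B.2) forces the normal part of $S(y,h)$ to vanish. ∎

From now on, $\zeta_j$ denotes the limiting polynomial. The limits below remain valid when $\hat z(0)/r$ varies with $r$ and converges.

**First update.** Rescale $r$ and choose the complex coordinate so that $\zeta_1[t_1]=1$. Since $\varsigma_1=0$, the planar and normal parts are uncoupled. Before the update, the normal error is $-d$ and the normal kernel is $r^2(\kappa_1\zeta_1[s]\cdot\zeta_1[s']+o(1))$. It follows that
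$$\varsigma_2\to d\operatorname{Re}\zeta_1,\qquad \nu^\top\bar P_1[s,s']\nu\to\kappa_1\operatorname{Im}\zeta_1[s]\operatorname{Im}\zeta_1[s'].$$
Let $K[s]\in\mathbb C$ be the planar block of $P_1^0[s,t_1]$ applied to $1$, and put $k=K/(q+K[t_1])$. Lemma 2 gives
$$\rho:=1-i\beta=m_1(q+K[t_1]),\qquad \zeta_2=\rho(\zeta_1-k),\qquad \zeta_2[t_1]=qm_1>0. \tag{B.4}$$
Neither $\rho$ nor $k$ depends on the remaining values of $\zeta_1$.

**Second update.** Let $y=\zeta_2[t_2]$ and assume
$$\operatorname{Re}\zeta_1[t_2]\ne0,\qquad \operatorname{Im}\zeta_1[t_2]\ne0,\qquad \operatorname{Re}y\ne0. \tag{B.5}$$
Now $h\ne0$, and $S$ is uncoupled with normal entry $\kappa_1(\operatorname{Im}\zeta_1[t_2])^2>0$. Hence $\varphi\ne0$. The normal part of (B.2) reads $\kappa_1(\operatorname{Im}\zeta_1[t_2])^2m_2=-\varphi|y|^2$. Substitution in (B.1) yields
$$\frac{\nu^\top x_2}{r^2}\to\frac{\varphi|y|^2}{\operatorname{Im}\zeta_1[t_2]}\,\psi,\qquad \psi=\operatorname{Im}\zeta_1-\operatorname{Im}\zeta_1[t_2]\operatorname{Re}(\zeta_2/y). \tag{B.6}$$
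By (B.4) and (B.5), $\psi[t_1]\ne0$. The planar part of $x_2$ is $O(r)$, so $\|x(t_2)\|/r^2$ has a positive limit.

For $n=2$, the kernel $P_1^0$ is isotropic, so $\rho=1$ and $k$ is a fixed real polynomial. For almost every $\zeta\in\mathbb R^6$, the vectors $\zeta[t_1]$ and $\zeta[t_2]$ span a plane not containing $\bar p$, and
$$\zeta[t_1]\cdot\zeta[t_2]/\|\zeta[t_1]\|^2\notin\{0,k[t_2]\}.$$
These conditions give $d\ne0$ and (B.5), which proves (i).

**Choice of the initial estimate for $n=3$.** We arrange that the error of order $r^2$ is invisible at $t_3$. Since $\bar p\times g\ne0$, there is a plane containing $g$ but not $\bar p$. Choose the direction of $\zeta_1[t_1]$ so that $1+i$ is orthogonal to $g$. Then
$$K=K_0+(1+i)K_1,$$
where $K_0$ and $K_1$ are real. The polynomial $K_0$ comes from $P(0)$ and $V_0$, and is quadratic with positive leading coefficient. The polynomial $K_1$ comes from the covariance term in $\Gamma_1$, and is affine with $K_1[t_1]>0$.

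Consequently, $\chi:=\operatorname{Im}k$ is a positive multiple of
$$(q+K_0[t_1])K_1-K_1[t_1]K_0 .$$
It is strictly concave and positive at $t_1$, so it cannot vanish at both $t_2$ and $t_3$.

By (B.4), we may prescribe $\zeta_2[t_2]=y$ and $\zeta_2[t_3]=wy$ freely, with $w\in\mathbb C$. Choose a small $y$ satisfying (B.5) and $\operatorname{Re}(y/\rho)\ne0$. These conditions exclude only finitely many lines. From (B.4) and (B.6),
$$\psi[t_3]=\operatorname{Re}(y/\rho)\operatorname{Im}w-\chi[t_2]\operatorname{Re}w+\chi[t_3].$$
This expression vanishes on a line $L$ different from the real axis, and changes sign across $L$.

We also need $\zeta_3[t_3]\ne0$. The coefficients $m_1,\beta,\varphi$ of the second update do not depend on $w$. By (B.3), the limiting planar block of $\bar P_2^0[t_3,t_2]$ is affine in $\zeta_1[t_3]$, with coefficients bounded as $y\to0$. By (B.1) and the bounds in Lemma 2, $\zeta_3[t_3]$ is thus a real-affine function of $\zeta_1[t_3]$ with linear part
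$$(1-i\beta)\rho+O(|y|).$$
Since $|(1-i\beta)\rho|\ge1$, this map is invertible for small $y$. Fix such a $y$. We can then choose a nonreal $w^*\in L$ at which $y':=\zeta_3[t_3]\ne0$.

**Third update.** Let $w\to w^*$ as $r\to\infty$. By Lemma 2, $\bar P_3^0$ converges. Let $S'$ be the limit of $\bar P_3^0[t_3,t_3]+q\Lambda^{-2}$.

Let $\pi$ be the unit vector along $Z_2[t_2]$. The polynomial $\pi\times Z_2$ vanishes at $t_2$, so the second update leaves its contribution to the kernel unchanged:
$$P_2\ge\kappa_2(\pi\times Z_2)(\pi\times Z_2)^\top .$$
Hence $\nu^\top S'\nu\ge\kappa_2|y|^2(\operatorname{Im}w^*)^2>0$. We can therefore choose $h'\in\{0,1\}$ so that $S'(y',h')$ has a nonzero normal part.

The number $\varsigma_3[t_3]$ is continuous in $w$. By (B.6), $\varsigma_3[t_3]/r^2$ converges locally uniformly to a nonzero multiple of $\psi[t_3]$. The intermediate value theorem gives $w_r\to w^*$ such that $\varsigma_3[t_3]=h'$ for all large $r$.

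For these initial estimates, Lemma 2 applies with $j=3$ and gives a nonzero limit of $\phi$. In the planar part of (B.1) at $s=t_1$, every term is bounded except $\varsigma_3[t_1]\phi$. By (B.6), $\varsigma_3[t_1]/r^2$ has a nonzero limit. Undoing the scaling, $x_3/r^3$ converges to a polynomial that is nonzero at $t_1$. This proves (ii). ∎

## Appendix C. Proof of Theorem 3

We have $a_1>4$ and
$$(\lambda^2+a_1\lambda+a_0)(\lambda^2-a_1\lambda+a_0)=(\lambda^2+m)^2-16\lambda^2+b .$$
At least one root of the first factor has real part below $-2$. Hence $-\gamma$ has the sign of that factor at $\lambda=-3/2$. The second factor is positive there, and the product equals
$$\Big(\frac94+m\Big)^2-36+b=\frac4{\|\alpha\|^2}\Big(\|g\|^2+4\alpha^\top g-5\|\alpha\|^2+\frac\epsilon{\sigma^2}\Big).$$
This is $-20/\|\alpha\|^2$ times (6), which proves the first assertion.

Choose an orthonormal basis $u$, $u_1$, $u_2=u\times u_1$ with $g=(u^\top g)u+g_\perp u_1$. For $x=(x_1,x_2,x_3)$ and $t\ge1$, let $D_tx\in\mathbb R^9$ consist of the four *slow* coordinates
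$$\Big(t^{-3/2}u_l^\top x_2,\ \ t^{-1/2}u_l^\top x_3-\tfrac72t^{-3/2}u_l^\top x_2\Big),\qquad l=1,2,$$
followed by the five *fast* coordinates $(x_1,u^\top x_2,u^\top x_3)$. Note that $\|D_t^{-1}\|\le ct^{3/2}$. Define
$$B=\begin{bmatrix}0&1\\-a_0&a_1\end{bmatrix},\qquad H=\begin{bmatrix}4m+a_0a_1&m-a_0\\m-a_0&4+a_1\end{bmatrix}.$$
Step 2 below shows that $H>0$. Put $F_0=-H^{-1}B^\top H$ and $F=\operatorname{diag}(F_0,F_0)$.

The characteristic polynomial of $F_0$ is $\lambda^2+a_1\lambda+a_0$. Direct multiplication gives $F_0(0,1)^\top=(1,-4)^\top$, so every eigenvector of $F_0$ has a nonzero first entry.

The next lemma identifies the error dynamics in logarithmic time. It is a time-varying analogue of the classical attraction of filter poles to mirrored zeros under accurate measurements (Kwakernaak and Sivan, 1972).

**Lemma 3.** *There is $c$ such that, for each $\varepsilon_0>0$, there are $\varrho,T_0>0$ with the following property. Let $T\ge T_0$ be a sampling instant. Let $V$ in (1) be formed from any piecewise continuous $\hat z$ with $\|\hat z-z\|\le\varrho$ on $[0,T)$, and let $\Psi$ be the resulting error transition matrix. Then*
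$$c^{-1}I\le D_TP(T)D_T^\top\le cI, \tag{C.1}$$
*and, for every sampling instant $T'\in[T/3,T/2]$,*
$$\big\|D_T\Psi(T,T')D_{T'}^{-1}-\operatorname{diag}\big((T/T')^F,0\big)\big\|\le\varepsilon_0. \tag{C.2}$$

**Proof.** It suffices to consider arbitrary sequences with $T\to\infty$ and $\varrho\to0$. We pass to subsequences whenever a ratio of times needs to converge.

*Step 1: a projection formula.* Consider the auxiliary system
$$\dot{\mathsf x}=A\mathsf x+\theta\times\hat z+w,$$
with outputs $C\mathsf x(t_j)+\mathsf n_j$. Its inputs $\mathsf d=(\mathsf x(0),\theta,w,(\mathsf n_j))$ form a Hilbert space with squared norm
$$\mathsf x(0)^\top P(0)^{-1}\mathsf x(0)+\int_0^T\Big(\frac{\|\theta\|^2}{\sigma^2}+w^\top V_0^{-1}w\Big)dt+\sum_j\frac{\|\mathsf n_j\|^2}q .$$
Let $\mathcal N_T$ be the subspace on which all outputs up to time $T$ vanish, and $\Pi_T$ its orthogonal projection. Write $\mathcal E_t\mathsf d=\mathsf x(t)$. For sampling instants $T'\le T$,
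$$\Psi(T,T')P(T')=\mathcal E_T\Pi_T\mathcal E_{T'}^* . \tag{C.3}$$
To see this, take the inputs to be Gaussian with covariances given by the weights. The Kalman filter then computes the conditional mean (Jazwinski, 1970), and the right side is the covariance of its error at $T$ with $\mathsf x(T')$. That error equals $\Psi(T,T')$ times the error at $T'$, plus independent later noise, which gives the left side.

Set $t=Ts$ and multiply $\theta,w$ by $\sqrt T$. This identifies all the Hilbert spaces isometrically with a single one. The state $\bar{\mathsf x}=(T^{-5/2}\mathsf x_1,T^{-3/2}\mathsf x_2,T^{-1/2}\mathsf x_3)$ satisfies
$$\bar{\mathsf x}'=A\bar{\mathsf x}+\theta\times(T^{-2}\hat z_1,T^{-1}\hat z_2,\hat z_3)+(T^{-2}w_1,T^{-1}w_2,w_3).$$
Uniformly for $s\in[0,1]$, the maps $\mathsf d\mapsto\bar{\mathsf x}(s)$ converge in operator norm to those of
$$\bar{\mathsf x}'=A\bar{\mathsf x}+\theta\times(\tfrac12\alpha s^2,\alpha s,g)+(0,0,w_3),\qquad \bar{\mathsf x}(0)=0. \tag{C.4}$$
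Let $\mathcal N$ be the closed subspace of inputs whose only nonzero components are $(\theta,w_3)$ and for which $\bar{\mathsf x}_1\equiv0$ in (C.4). Let $\Pi$ be its orthogonal projection.

*Step 2: the limiting space.* On $\mathcal N$, put $y=\bar{\mathsf x}_2$ and $\vartheta=u^\top\theta$. Equation (C.4) gives $y\perp u$ and
$$\theta=\vartheta u-\frac{2\,u\times y}{\|\alpha\|s^2},\qquad \bar{\mathsf x}_3=y'+\frac{2y}s,$$
$$w_3=y''+\frac{2y'}s+\Big(m-\frac{15}4\Big)\frac y{s^2}-\frac{2\,g^\top y}{\|\alpha\|s^2}\,u-\vartheta g_\perp u_2 .$$
Write $u_l^\top y=s^{3/2}f_l(\log s)$. The slow coordinates at time $Ts$ become $(f_l,f_l')$ evaluated at $\log s$, and do not involve $\vartheta$. Minimizing the squared norm over $\vartheta$ leaves
$$\frac{J(f_1)}{\epsilon}+\frac{J(f_2)}{\epsilon+\sigma^2g_\perp^2},\qquad J(f)=\int_{-\infty}^0\big[(f''+4f'+mf)^2+bf^2\big]d\tau .$$

Since $b>0$, finiteness of $J$ puts $f$ and $f''+4f'$ in $L^2$. Summing the interpolation inequality for $f'$ over unit intervals shows that $f$ lies in the Sobolev space $W^{2,2}(-\infty,0)$. Conversely, the input norm is bounded by the Sobolev norms of the $f_l$ and the $L^2$ norm of $\vartheta$. Thus inputs for which $\theta$ is smooth and vanishes near $s=0$ are dense in $\mathcal N$.

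With $X=(f,f')$, integration by parts gives
$$J(f)=\int_{-\infty}^0(f''-a_1f'+a_0f)^2d\tau+X(0)^\top HX(0).$$
All solutions of $X'=BX$ decay as $\tau\to-\infty$, so $H>0$. The same identity shows that, for the inner product defined by $J$, the functional $\ell^\top X(0)$ is represented by $X(\tau)=e^{B\tau}H^{-1}\ell$.

Since $H^{-1}e^{B^\top\tau}=e^{-F_0\tau}H^{-1}$, the Gram matrix on $\mathcal N$ between the slow coordinates at scaled times $1$ and $s$ is
$$s^{-F}\Sigma,\qquad \Sigma=\operatorname{diag}\big(\epsilon H^{-1},(\epsilon+\sigma^2g_\perp^2)H^{-1}\big). \tag{C.5}$$

*Step 3: convergence of the projections.* We use the two conditions of Mosco (1969), in the following form.

(a) The $(\theta,w_3)$ part of any weak limit of bounded inputs in $\mathcal N_T$ belongs to $\mathcal N$. Indeed, the scaled states converge uniformly, $\bar{\mathsf x}_1(t_j/T)=O(T^{-5/2})$, and the points $t_j/T$ become dense.

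(b) Every element of $\mathcal N$ is a strong limit of elements of $\mathcal N_T$. By Step 2, we may take $\theta$ smooth and zero near $s=0$. Keep this $\theta$, set $\mathsf x(0)=0$ and $\mathsf n_j=0$, and put
$$\bar{\mathsf x}_1=0,\qquad \bar{\mathsf x}_2=-T^{-2}\theta\times z_1(Ts),\qquad \bar{\mathsf x}_3=\bar{\mathsf x}_2'-T^{-1}\theta\times z_2(Ts),$$
$$w=(0,0,\bar{\mathsf x}_3'-\theta\times g)-\theta\times(\hat z-z)(Ts).$$
This input lies in $\mathcal N_T$. It converges to the given one because $\varrho\to0$ and the scaled polynomials $z_1,z_2$ converge with all their derivatives.

Let $\ell_T$ represent a slow coordinate at a time $T'\in[T/3,T]$. By Step 1, $\ell_T\to\ell$, where $\ell$ has only $(\theta,w_3)$ components. Put $r_T=\Pi_T\ell_T$.

By (a), $\langle\ell-\Pi\ell,r_T\rangle\to0$, so $\|r_T\|^2=\langle\Pi\ell,r_T\rangle+o(1)$. By (b), choose $\mathsf d_T\in\mathcal N_T$ tending to $\Pi\ell$. Then $\langle\mathsf d_T,r_T\rangle=\langle\mathsf d_T,\ell_T\rangle\to\|\Pi\ell\|^2$. These two facts give
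$$\Pi_T\ell_T\to\Pi\ell\quad\text{in norm}. \tag{C.6}$$

*Step 4: the fast coordinates.* On $\mathcal N_T$, we have $\mathsf x_1(t_j)=-\mathsf n_j$. By (4), each $u\times\hat z_i$ is bounded. Hence the $u$-component of $\mathsf x$ is a triple integrator driven by $(\theta,w)$ with bounded coefficients. Interpolation at three sampling instants gives
$$\|\text{fast coordinates of }\mathsf x(t_j)\|\le c\|\mathsf d\|_j,\qquad \mathsf d\in\mathcal N_T. \tag{C.7}$$
Here $\|\mathsf d\|_j$ is the norm of the part of the input belonging to $[t_{j-2},t_j]$, including $\mathsf n_{j-2},\mathsf n_{j-1},\mathsf n_j$.

The scaled length of this window tends to zero. By (C.6) and (C.7), all Gram entries between slow and fast coordinates tend to zero. Those between fast coordinates are bounded. From (C.3) and (C.5), uniformly for sampling instants $T'\in[T/3,T]$,
$$D_T\Psi(T,T')P(T')D_{T'}^\top=\operatorname{diag}\big((T/T')^F\Sigma,\ Z(T,T')\big)+o(1),$$
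where $Z$ is the bounded Gram matrix of the fast coordinates. Lemma 1 gives $Z(T,T)\ge p_mI$, which proves (C.1). Applying the same formula to $P(T')$, we obtain
$$D_T\Psi(T,T')D_{T'}^{-1}=\operatorname{diag}\big((T/T')^F,\ Z(T,T')Z(T',T')^{-1}\big)+o(1). \tag{C.8}$$

The windows in (C.7) have bounded overlap. Applying (C.7) to the projected representers of the fast coordinates at $T$ therefore gives
$$\sum_{T/2\le t_j\le T}\|Z(T,t_j)\|^2\le c .$$
The number of terms tends to infinity, so we can choose $t_j$ in this range with $Z(T,t_j)\to0$. Applying (C.8) to both factors of $\Psi(T,T')=\Psi(T,t_j)\Psi(t_j,T')$ proves (C.2). ∎

We now complete the proof of the theorem. Take $T_0$ to be a large sampling instant, and let $T_{k+1}$ be the first sampling instant not before $2T_k$. Then $T_k$ is comparable to $2^kT_0$, and $T_{k+1}/T_k\to2$. Put $\xi_k=D_{T_k}x(T_k)$ and $M=\operatorname{diag}(2^F,0)$. As long as $\|x\|\le\varrho$ on $[0,T_{k+1})$, Lemma 3 gives
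$$\xi_{k+1}=(M+E_k)\xi_k,\qquad \|E_k\|\le2\varepsilon_0. \tag{C.9}$$
For the linearization, (C.9) holds for every $k$, with $E_k\to0$. The spectral radius of $M$ is $2^{\gamma-3/2}$.

**Proof of (i).** For small $\varepsilon_0$, (C.9) gives $\|\xi_k\|\le c\,2^{k(\gamma'-3/2)}\|\xi_0\|$. Let $t_j\in[T_k,T_{k+1})$, and suppose that $\|x\|\le\varrho$ before $t_j$. Since $W$ is nonincreasing, (C.1) yields
$$\|x(t_j)\|^2\le\|P(t_j)\|\,W(T_k)\le cT_k^3\|\xi_k\|^2\le c\,t_j^{2\gamma'}\|\xi_0\|^2. \tag{C.10}$$
Also, $\|x(t)\|\le c\|x(t_j)\|$ until the next update. On the fixed interval $[0,T_0]$, small solutions satisfy $\|x(t)\|\le c\|x(0)\|$. Since $\gamma'<0$, induction over the sampling instants keeps all sufficiently small solutions in the ball of radius $\varrho$. This proves (i).

**Proof of (ii).** If $\gamma>0$, the eigenvalues of $F_0$ are real and satisfy $\lambda_1=\gamma-3/2>\lambda_2$. Use a Euclidean norm in an eigenbasis of $M$. Write $\xi=\xi'+\xi''$, where $\xi'$ is the component in the eigenspace of $2^{\lambda_1}$.

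The eigenvectors of $F_0$ have nonzero first entries. Hence, for a small fixed $\varkappa>0$, every $\xi_k$ in the open cone
$$\mathcal K=\{\xi:\ \|\xi''\|<\varkappa\|\xi'\|\}$$
satisfies $\|x(T_k)\|\ge cT_k^{3/2}\|\xi_k\|$. For small $\varepsilon_0$, the matrices in (C.9) preserve $\mathcal K$. On $\mathcal K$, they multiply $\|\xi'\|$ by at least
$$2^{\lambda_1}-c\|E_k\|\ge2^{\lambda_1}-2c\varepsilon_0>2^{-3/2}.$$
A solution that entered $\mathcal K$ and always satisfied $\|x\|\le\varrho$ would thus have $\|x(T_k)\|\to\infty$, which is a contradiction.

For the linearization, $E_k\to0$. A solution that enters $\mathcal K$ therefore satisfies $\|x(T_k)\|\ge T_k^{\gamma-o(1)}$. Estimate (C.10), now valid for every $\gamma'>\gamma$, gives the matching upper exponent.

A linearized solution that never enters $\mathcal K$ satisfies $\|\xi_{k+1}''\|\le(2^{\lambda_2}+o(1))\|\xi_k''\|$. Its initial value lies in the subspace
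$$E=\{x_0:\ \limsup_k\|D_{T_k}\Psi_0(T_k,0)x_0\|^{1/k}\le2^{\lambda_2}\}.$$
Each update matrix $P^+P^{-1}$ is invertible, so $\Psi_0(T_0,0)$ is invertible and some solutions enter $\mathcal K$. Thus $E$ is proper.

Finally, let $x_0\notin E$. Its linearized solution lies in $\mathcal K$ at some $T_k$. On $[0,T_k]$, the nonlinear solution starting at $rx_0$ equals $r\Psi_0(t,0)x_0+o(r)$. For all small $r>0$, it also enters $\mathcal K$, and must therefore leave the ball of radius $\varrho$. ∎

## References

Barrau, A. and Bonnabel, S. (2017). The invariant extended Kalman filter as a stable observer. *IEEE Transactions on Automatic Control*, 62(4):1797–1812.

Bishop, A. N. and Del Moral, P. (2017). On the stability of Kalman–Bucy diffusion processes. *SIAM Journal on Control and Optimization*, 55(6):4015–4047.

Boughellaba, M., Tayebi, A., Forbes, J. R., and Berkane, S. (2026). Nonlinear observer design for visual-inertial odometry. arXiv:2601.07156.

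de Jong, P. (1991). The diffuse Kalman filter. *The Annals of Statistics*, 19(2):1073–1083.

Deyst, J. and Price, C. (1968). Conditions for asymptotic stability of the discrete minimum-variance linear estimator. *IEEE Transactions on Automatic Control*, 13:702–705.

Goodwin, G. C. and Sin, K. S. (1984). *Adaptive Filtering Prediction and Control*. Prentice-Hall.

Jazwinski, A. H. (1970). *Stochastic Processes and Filtering Theory*. Academic Press.

Kwakernaak, H. and Sivan, R. (1972). *Linear Optimal Control Systems*. Wiley.

Mosco, U. (1969). Convergence of convex sets and of solutions of variational inequalities. *Advances in Mathematics*, 3(4):510–585.

Rawlings, J. B., Quah, T., and Müller, M. A. (2026). On asymptotic stability of the time-varying Kalman filter for unstabilizable linear systems: an optimization perspective. arXiv:2609.18925.

Sussmann, H. J. and Kokotović, P. V. (1991). The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Transactions on Automatic Control*, 36(4):424–440.

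Wang, M., Berkane, S., and Tayebi, A. (2021). Nonlinear observers design for vision-aided inertial navigation systems. arXiv:2102.05111.

Wang, M. and Tayebi, A. (2020). Nonlinear state estimation for inertial navigation systems with intermittent measurements. arXiv:2005.03765.
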